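# The prediction error in calibration with many components: a uniform formula for CLS and a nearly optimal correction

Claude

*Autonomous unpublished manuscript*

Nadler and Coifman showed that the prediction error of classical least squares (CLS), trained on $n$ spectra with $p$ wavelengths and noise level $\sigma$, contains a term of relative size $\sigma^2p^2/n^2$. Their expansion concerns small noise and a fixed number $k$ of components, and is explicit only for $k=1$. For the linear mixture model with white Gaussian noise, we give an explicit formula valid when $p-k\ge30$ and $k/p$ is bounded away from one. If the training design is representative of future samples, its relative error is $O(1/n+1/p)$, uniformly in $k$, the noise level and the pure spectra. For such designs with $k\le n/2$, we also determine, up to a factor $1+O(k/n)$, the smallest error of any rotation equivariant linear calibration. This class includes partial least squares (PLS). A correction of CLS that uses the noise level and the population second moments attains this error, and replaces $\sigma^2p^2/n^2$ by $\sigma^2p/n$. The order $k/n$ cannot be improved. With an additional complexity term, the guarantee extends to features selected from the training data.

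**KEYWORDS:** classical least squares; partial least squares; prediction error; singular value shrinkage; feature selection

## 1. INTRODUCTION

A spectroscopic calibration is usually built from few samples, each measured at a great many wavelengths. Prediction is possible because, by Beer's law, the noise-free spectra are combinations of $k$ pure responses. Classical least squares (CLS) estimates these responses and fits each new spectrum to them, whereas partial least squares (PLS) regresses the concentration on a few constructed directions [1]. In a complex mixture $k$ need not be small, and the strengths of the components may differ by orders of magnitude. A useful error formula should allow for both.

In the chemometrics literature, Nadler and Coifman [2, Theorem 2 and Corollary 1] obtained for the mean squared error of prediction of CLS the expansion

$$\frac{\sigma^2}{\|v_1^\perp\|^2}\left(1+\frac{c_1}{n}+\frac{\sigma^2p^2}{n^2}(c_2+o(1))\right),\tag{1}$$

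where $v_1^\perp$ is the net analyte signal. They sketched a similar result for PLS and concluded that features should be selected before calibration. Their argument expands in powers of $\sigma$ and leaves $c_1,c_2$ undetermined for $k>1$. It does not show which terms are unavoidable, or account for selecting the features from the training data.

In the statistical literature, the exact error for one component is due to Nishii and Krishnaiah [3], and large sample approximations were used for variable selection in Reference [4]. The CLS predictor has the form of an instrumental variables estimator. Infinite series are available for the moments of such estimators [5] and for the mean of an inverse noncentral Wishart matrix [6]. Their bias and invariant efficiency bounds are also known asymptotically, with a fixed number of regressors and many instruments [7,8]. For growing $k$, the relevant random matrix theory is that of information-plus-noise matrices [9,10]. The bounds of Reference [10] are additive and assume a bounded normalized signal, so they do not control relative errors when some components are very strong.

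For regression with unobserved components, rates of convergence have been obtained for PLS and other spectral methods [11–13]. The best analytic spectral filter can be attained asymptotically when $p/n$ converges and the covariance is bounded [14]. In principal component regression (PCR), the attenuation responsible for the last term of (1) was corrected by Dicker and Foster [15] for one factor, and by Zhao [16] for several factors of comparable strength.

In this paper we assume white Gaussian noise and prove finite sample bounds on *relative* errors, with constants independent of $k$, $\sigma$ and the spectra. First, we replace (1) by an exact identity and, for $p-k\ge30$ and $k/p$ bounded away from one, by an explicit formula. Second, for representative designs with $k\le n/2$, we find the best error of rotation equivariant linear methods within a factor $1+O(k/n)$, and attain it by a correction of CLS. Third, we extend this guarantee to data-driven feature selection from a prescribed family. The correction uses the estimator of Efron and Morris [17], whose blockwise form was studied by Matsuda [18] for estimating a mean matrix. What we add is its near optimality for calibration.

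Section 2 sets up the model. Section 3 contains the error formulae and Section 4 treats feature selection. Section 5 discusses the scope of the results. Proofs are collected in the Appendix.

## 2. THE CALIBRATION PROBLEM

### 2.1. Notation

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\preceq$ is the order on symmetric matrices. We write $X[x,y]=x^TXy$ and $t_+=\max(t,0)$. The letter $K$ denotes an absolute constant, which may change from line to line.

### 2.2. The linear mixture model

A sample with concentrations $u\in\mathbb R^k$ has spectrum

$$x=Vu+\sigma\xi,\qquad \xi\sim N(0,I_p),\tag{2}$$

where $\sigma>0$ and $V=(v_1,\dots,v_k)$ has rank $k$. The noises of different samples are independent of each other and of the concentrations. With $D=(V^TV)^{-1}$, the part $v_1^\perp$ of $v_1$ orthogonal to the other responses satisfies $\|v_1^\perp\|^{-2}=D_{11}$.

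The $n$ training concentration vectors are fixed and known. They form the rows of a matrix $U$, and $C=U^TU/n$ is positive definite. Future concentrations have a positive definite second moment matrix $\Sigma$. As in Reference [2], the first concentration is predicted by $r^Tx$, without an intercept. MSEP denotes the squared error averaged over the new sample and the training noise.

### 2.3. Standardized variables

Let $\hat V$ be the least squares estimate of $V$, and put

$$M=\frac{V(nC)^{1/2}}{\sigma},\quad Y=\frac{\hat V(nC)^{1/2}}{\sigma},\quad a=(nC)^{1/2}e_1,\quad \Gamma=(nC)^{-1/2}\Sigma(nC)^{-1/2}.\tag{3}$$

Then $Y=M+G$, where $G$ has independent standard normal entries and is independent of the training residuals. The error of a fixed regression vector $r=w/\sigma$ is

$$L(w)=\|w\|^2+\|\Gamma^{1/2}(a-M^Tw)\|^2.\tag{4}$$

Let $S=M^TM$, with smallest eigenvalue $s_0$, and set $h=\operatorname{tr}\Gamma$ and $\gamma=\|\Gamma\|$. We call the design *representative* if $\Sigma\preceq2C$. In that case $\gamma\le2/n$ and $h\le2k/n\le2$.

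## 3. THE PREDICTION ERROR WITH MANY COMPONENTS

### 3.1. Classical least squares

CLS uses $r=\hat V(\hat V^T\hat V)^{-1}e_1$. Equivalently, $w=YQa$ with $Q=(Y^TY)^{-1}$. Throughout, $\nu=p-k-1$.

**Theorem 1**

*If $p\ge k+4$, then*

$$\mathrm{MSEP(CLS)}=\mathbb E\Big\{Q[a,a]\big(1+h-2\nu\operatorname{tr}(\Gamma Q)\big)+(\nu^2-\nu+2)(Q\Gamma Q)[a,a]\Big\}.\tag{5}$$

When $\sigma$ and $\Sigma$ are known, the expression in braces is thus an unbiased estimate of the error, computed from the training set alone.

For a deterministic formula, let $\beta\in(0,1)$ solve

$$\beta+\beta\operatorname{tr}(\nu I+\beta S)^{-1}=1.\tag{6}$$

The left side is increasing, so the solution is unique. This is a form of the equation of Reference [9] at the origin. Define

$$\Psi=(\nu I+\beta S)^{-1},\qquad H=\nu\Psi,\qquad B=I-H,\qquad \chi=\nu\operatorname{tr}\Psi^2,$$

$$R_{\rm CLS}=\Psi[a,a]\big(1+\operatorname{tr}(\Gamma B)\big)+\|\Gamma^{1/2}Ha\|^2-\frac{\operatorname{tr}(\Gamma HB)}{1+\chi}(B\Psi)[a,a].\tag{7}$$

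**Theorem 2**

*Let $0<\alpha<1$ and $p-k\ge\max(\alpha p,30)$. There is a constant $K_\alpha$, depending only on $\alpha$, such that*

$$\left|\frac{\mathrm{MSEP(CLS)}}{R_{\rm CLS}}-1\right|\le K_\alpha(1+h)\frac{1+p\gamma}{p+s_0}.\tag{8}$$

*For a representative design, the right side is at most $6K_\alpha(1/n+1/p)$.*

There is no restriction on the noise level or on the conditioning of $V$. To compare with (1), set

$$c_1=\operatorname{tr}(C^{-1}\Sigma),\qquad c_2=\frac{(DC^{-1}\Sigma C^{-1}D)_{11}}{D_{11}},\qquad c_3=\frac{(DC^{-1}D)_{11}}{D_{11}}.\tag{9}$$

**Corollary 1**

*Fix $k$, $V^TV$, $C$ and $\Sigma$. If $p\to\infty$ and $\sigma^2p/n\to0$, then*

$$\mathrm{MSEP(CLS)}=\frac{\sigma^2}{\|v_1^\perp\|^2}\left(1+\frac{c_1}n+\frac{\sigma^2p^2}{n^2}(c_2+o(1))-\frac{\sigma^2p}{n}(c_3+o(1))\right).\tag{10}$$

For $p/n\to\infty$, this is (1) with its constants evaluated.

**Example 1**

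For $k=1$ and $p\ge5$, the variable $1/Q$ is noncentral chi-squared, and (5) equals

$$a^2\{(1+h)\mathbb EQ+h(p-3)(p-4)\mathbb EQ^2\}.$$

As $\sigma\to0$, we have $\mathbb EQ=S^{-1}-(p-4)S^{-2}+O(S^{-3})$ and $\mathbb EQ^2=S^{-2}+O(S^{-3})$. Hence

$$\mathrm{MSEP(CLS)}=\frac{\sigma^2}{\|v_1\|^2}\left(1+h+\frac{h(p-4)^2-(p-4)}S+O(S^{-2})\right).$$

This agrees with Equation (10) of Reference [2], except that $p^2-8p-24$ there should read $(p-4)^2$.

### 3.2. Partial least squares and other equivariant methods

A *scheme* $\mathcal E$ is a collection of mutually orthogonal subspaces $E_1,\dots,E_m$ of $\mathbb R^p$, called bands. They need not span $\mathbb R^p$. Denote their dimensions by $p_b\ge1$ and their orthogonal projections by $\Pi_b$. An *$\mathcal E$-method* is a calibration rule with two properties:

1. Its regression vector lies in $E_1\oplus\dots\oplus E_m$.
2. If an orthogonal matrix $O$ preserves every band, then applying $O$ to all training spectra changes $r$ to $Or$.

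For the single band $\mathbb R^p$ we speak of a *full spectrum method*. CLS, PLS, PCR and ridge regression are examples when wavelengths are not individually rescaled. Their tuning parameters may be cross-validated, or fixed at the best values for the true system.

Put $S_b=M^T\Pi_bM$ and

$$J=\sum_{b=1}^mS_b(S_b+p_bI)^{-1}S_b,\qquad R_{\mathcal E}=(\Gamma^{-1}+J)^{-1}[a,a].\tag{11}$$

We define *corrected CLS*, with working values $\hat\sigma>0$ and $\hat\Sigma\succ0$, as follows. In each matrix $\Pi_b\hat V(nC)^{1/2}$, replace every nonzero singular value $y$ by $(y-\hat\sigma^2p_b/y)_+$. Add the resulting matrices and multiply on the right by $(nC)^{-1/2}$, obtaining $\tilde V$. Then use

$$r=\tilde V(\tilde V^T\tilde V+\hat\sigma^2\hat\Sigma^{-1})^{-1}e_1.\tag{12}$$

The inaccuracy of the working values is measured by

$$\omega=\left\|\frac{\hat\sigma^2}{\sigma^2}\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}-I\right\|+\sqrt{p\gamma}\left|\frac{\hat\sigma}\sigma-1\right|.$$

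**Theorem 3**

*For every fixed scheme $\mathcal E$, every $\mathcal E$-method satisfies*

$$\mathrm{MSEP}\ge\frac{R_{\mathcal E}}{1+Kmk\gamma}.\tag{13}$$

*If $mk\gamma\le1$ and the working values are nonrandom with $\omega\le1/2$, then corrected CLS satisfies*

$$\mathrm{MSEP}\le R_{\mathcal E}\big(1+K(mk\gamma+\omega^2)\big).\tag{14}$$

For working values independent of $\hat V$, the upper bound holds conditionally on them. This covers the residual estimate of $\sigma^2$, which has $p(n-k)$ degrees of freedom. One may also take $\hat\Sigma=C$, provided the condition on $\omega$ holds.

**Corollary 2**

*If $k\gamma\le1$, full spectrum corrected CLS with the true $\sigma$ and $\Sigma$ satisfies*

$$\mathrm{MSEP}\le\frac{\sigma^2}{\|v_1^\perp\|^2}\left(1+c_3\frac{\sigma^2p}n\right)(1+Kk\gamma).$$

*Conversely, for fixed $k,V^TV,C,\Sigma$ and bounded $\sigma^2p/n$, every full spectrum method satisfies*

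$$\mathrm{MSEP}\ge\frac{\sigma^2}{\|v_1^\perp\|^2}\left(1+c_3\frac{\sigma^2p}n-O(\sigma^2+1/n)\right).$$

The lower bound applies to PLS with any number of latent variables. The next result shows that the remainder in (14) has the best possible order for the full spectrum scheme, since $h=k\gamma=k/n$ when $C=\Sigma$.

**Theorem 4**

*Fix $U,p,\sigma,\Sigma$, and let $\mathcal E=\{\mathbb R^p\}$. Every rule that computes $r$ from the training set, equivariant or not, satisfies*

$$\sup_V\ \mathrm{MSEP}/R_{\mathcal E}\ge1+h.$$

**Example 2**

Let $V^TV=C=\Sigma=I$ and $\sigma^2p/n=1$, with $k/n\to0$ and $p/n\to\infty$. Then $S=pI$, $\beta\to1$ and $\|H-I/2\|\to0$. By Theorem 2, the error of CLS tends to $1/4$, although $\sigma\to0$. By Theorem 3, the error of corrected CLS is $(2+o(1))\sigma^2$, and no full spectrum method improves the constant 2.

### 3.3. Implications

The terms in the prediction error have different origins. The term $c_1/n=h$ cannot be avoided uniformly by any linear calibration. The term $c_2\sigma^2p^2/n^2$ is a squared bias, and can be removed without discarding a wavelength. What remains for full spectrum methods when $p\gg n$ is $c_3\sigma^2p/n$. Reducing this term requires a method that treats some spectral directions differently from others.

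## 4. FEATURE SELECTION AND WAVELET BANDS

Each summand of $J[x,x]$ equals $\max_y\{2S_b[y,x]-(S_b+p_bI)[y,y]\}$. It follows that splitting a band never increases $R_{\mathcal E}$, and deleting one never decreases it.

For example, let the bands be the levels of an orthonormal wavelet basis. Keeping or reweighting levels and then running PLS is an $\mathcal E$-method. For a representative design with $k\log p=o(n)$ and known $\sigma,\Sigma$, corrected CLS therefore matches every such procedure within a factor $1+O(k\log p/n)$.

The scheme may also be selected from the data. Fix a finite family $\mathcal F$ of schemes. Following the usual device of model selection [19], assign weights $\ell_{\mathcal E}\ge0$ with $\sum e^{-\ell_{\mathcal E}}\le1$. For each scheme compute $\tilde V$ with the true $\sigma$ and $\Sigma$, and set

$$\hat R_{\mathcal E}=\sigma^2\big[(\tilde V^T\tilde V+\sigma^2\Sigma^{-1})^{-1}\big]_{11},\qquad \delta_{\mathcal E}=\sqrt{\gamma(m_{\mathcal E}k+\ell_{\mathcal E})}.$$

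**Theorem 5**

*Select a scheme minimizing $(1+150\delta_{\mathcal E})^2\hat R_{\mathcal E}$ and use its corrected CLS vector, computed from the same training set. Then, for every $\mathcal E\in\mathcal F$ with $\delta_{\mathcal E}\le1$,*

$$\mathrm{MSEP}\le(1+K\delta_{\mathcal E})R_{\mathcal E}.\tag{15}$$

A wavelet packet tree [20] has fewer than $2p$ nodes. We may take all collections of mutually orthogonal nodes, with $\ell_{\mathcal E}=m_{\mathcal E}\log(4p)$. For a representative design, the relative cost of selection is then $O(\sqrt{m(k+\log p)/n})$, whatever the dimensions of the nodes.

In Example 2, suppose that the spectra lie in an unknown node of dimension $o(p)$. Then (15) gives an error of at most $(1+o(1))\sigma^2$. Selection thus recovers the error that CLS has with infinitely many samples, even if that node contains far more than $n$ features.

## 5. SUMMARY AND DISCUSSION

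We have replaced the small-noise expansion for CLS by a formula that is uniform in the noise level and the spectra and allows $k$ to be proportional to $p$. For representative designs with $k=o(n)$, we have also identified the best full spectrum error to first order and shown how to attain it.

The results assume white Gaussian noise and linear predictors. Like CLS, the corrected method needs all $k$ training concentrations. For PLS we prove a lower bound rather than an error formula. The constants have not been optimized, and we make no claim that the search in Theorem 5 is fast.

## APPENDIX

We use four standard facts about a standard Gaussian $p\times k$ matrix $G$. Here $\|\cdot\|_{L^j}$ is the moment norm, and gradients and Lipschitz constants refer to the Frobenius inner product.

- **Integration by parts** [21]. If a field $X$ is absolutely continuous on almost every co-ordinate line and has integrable partial derivatives, then $\mathbb E\langle G,X\rangle=\mathbb E\operatorname{div}X$.
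- **Poincaré inequalities** [22]. We have $\operatorname{Var}f\le\mathbb E\|\nabla f\|_F^2$ and $\mathbb E|f-\mathbb Ef|^4\le K\mathbb E\|\nabla f\|_F^4$.
- **Concentration** [23]. If $f$ is $\lambda$-Lipschitz, then $\Pr(f>\mathbb Ef+\lambda\sqrt{2t})\le e^{-t}$.
- **Extreme singular values** [23]. We have $\mathbb E\|G\|\le\sqrt p+\sqrt k$ and $\mathbb E\min_{\|x\|=1}\|Gx\|\ge\sqrt p-\sqrt k$.

Combining the first two is a standard method in random matrix theory [24].

### A.1. Proof of Theorem 1

#### A.1.1. Inverse moments

For a unit vector $x$, the quantity $1/Q[x,x]$ is the squared distance from $Yx$ to $Y(x^\perp)$. Conditionally on this subspace, it is noncentral chi-squared with $\nu+2$ degrees of freedom. It is therefore stochastically larger than the central variable.

As in Reference [25], introduce an independent $g\sim N(0,I_k)$. Then $Q[g,g]\ge\|Q\|(g^Tv)^2$, where $v$ is a leading unit eigenvector of $Q$. Comparing $j$th moments gives

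$$\mathbb E\|Q\|^j\le\prod_{i=0}^{j-1}\frac{k+2i}{(1+2i)(\nu-2i)},\qquad 2j<\nu+2.\tag{16}$$

#### A.1.2. Three identities

Put $Z=YQ$, $P=I-ZY^T$, $N=M^TZ$ and $\rho=1+\operatorname{tr}Q$. Then

$$Z^TZ=Q,\quad PZ=0,\quad PM=-PG,\quad G^TZ=I-N,\quad M^TGQ=N-SQ.$$

Differentiation gives

$$dQ=-Q\,dY^TZ-Z^TdY\,Q,\qquad dZ=P\,dY\,Q-Z\,dY^TZ,\qquad dP=-P\,dY\,Z^T-Z\,dY^TP.$$

In particular,

$$\nabla N[x,y]=PMx(Qy)^T-Zy(N^Tx)^T.\tag{17}$$

The fields $Zyx^T$, $Mx(Qy)^T$ and $PMxy^T$ have respective divergences

$$\nu Q[x,y],\qquad -\big((\operatorname{tr}Q)N+NQ\big)[x,y],\qquad -(\nu+1)N[x,y].$$

The derivative of $Q$ along the third field is zero. Integration by parts against scalar functions $F(Y)$ and $f(Q)$ therefore yields

$$\mathbb E\{(I-N-\nu Q)[x,y]F\}=\mathbb E\langle\nabla F,Zyx^T\rangle,\tag{18}$$

$$\mathbb E\{(\rho N+NQ-SQ)[x,y]F\}=\mathbb E\langle\nabla F,Mx(Qy)^T\rangle,\tag{19}$$

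$$\mathbb E\{(M^TPM)[x,y]f(Q)\}=(\nu+1)\mathbb E\{N[x,y]f(Q)\}.\tag{20}$$

All fields used below are smooth off the rank deficient matrices. This set has codimension $\nu+2\ge2$, so almost every co-ordinate line misses it. For fixed $M$, their derivatives are $O((1+\|Q\|)^2)$ in this section and $O((1+\|Q\|)^3)$ in the next. They are integrable by (16).

#### A.1.3. The exact error

Let $\theta$ run over the columns of $\Gamma^{1/2}$, so that $\sum\theta\theta^T=\Gamma$. With $T=I-N$, Equation (4) becomes

$$L(Za)=Q[a,a]+\sum_\theta T[\theta,a]^2.\tag{21}$$

Along $Zyx^T$, the derivative of $Q$ is $-Q(xy^T+yx^T)Q$. Three applications of (18), the first using (17), give

$$\begin{aligned}
\mathbb ET[\theta,a]^2&=\mathbb E\{\nu Q[\theta,a]T[\theta,a]+Q[a,a](\|\theta\|^2-T[\theta,\theta])\},\\
\mathbb E\{T[\theta,a]Q[\theta,a]\}&=\mathbb E\{(\nu-1)Q[\theta,a]^2-Q[\theta,\theta]Q[a,a]\},\\
\mathbb E\{T[\theta,\theta]Q[a,a]\}&=\mathbb E\{\nu Q[\theta,\theta]Q[a,a]-2Q[\theta,a]^2\}.
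\end{aligned}$$

Substitute the last two lines into the first and sum over $\theta$ to obtain (5). ∎

### A.2. Proofs of Theorem 2 and Corollary 1

In the proof of the theorem, constants depend only on $\alpha$.

#### A.2.1. Preliminary bounds

Set

$$A=S+pI,\quad \epsilon=\|A^{-1}\|,\quad \mu=A^{-1}[a,a],\quad \kappa=\max\{1,\|A^{1/2}QA^{1/2}\|,\|G\|^2/p\}.$$

Thus $\epsilon=1/(p+s_0)$ and $k\epsilon\le p\epsilon\le1$.

Take $j=\lfloor(p-k)/4\rfloor\ge7$ in (16). We have $k+2i\le p$, $\nu-2i\ge(p-k)/2$ and $\prod(1+2i)\ge(j/e)^j$. Hence $(\mathbb E\|Q\|^7)^{1/7}\le K/p$. Moreover,

$$A\preceq2Y^TY+(2\|G\|^2+p)I\preceq\{2+(2\|G\|^2+p)\|Q\|\}Y^TY.$$

Each fixed moment of $\|G\|^2/p$ is bounded, so Hölder's inequality gives $\mathbb E\kappa^6\le K$.

By the definition of $\kappa$,

$$\|Q\|\le\kappa\epsilon,\quad \|Zy\|^2\le\kappa A^{-1}[y,y],\quad \|Qy\|^2\le\kappa^2\epsilon A^{-1}[y,y],\quad \|N\|\le2\kappa.$$

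The differentials above, with $PM=-PG$ in (17), now give

$$\begin{gathered}
\|\nabla Q[a,a]\|_F\le2\kappa^{3/2}\epsilon^{1/2}\mu,\qquad \|\nabla Q^2[a,a]\|_F\le4\kappa^{5/2}\epsilon^{3/2}\mu,\\
\|\nabla\rho\|_F\le2\kappa^{3/2}\epsilon,\qquad \|\nabla\operatorname{tr}Q^2\|_F\le4\kappa^{5/2}\epsilon^2,\\
\|\nabla N[x,y]\|_F\le3\kappa^{3/2}\|x\|\,A^{-1}[y,y]^{1/2}.
\end{gathered}\tag{22}$$

By the Poincaré inequality, the corresponding standard deviations obey the same bounds with the powers of $\kappa$ replaced by $K$. Also $\|\rho-\mathbb E\rho\|_{L^4}\le K\epsilon$.

Equation (6) gives $\beta\ge(1+k/\nu)^{-1}$, so $A^{-1}\preceq\Psi\preceq KA^{-1}$. The matrices $\Psi,H,B$ commute and $0\preceq H,B\preceq I$. Therefore

$$R_{\rm CLS}\ge\mu+\|\Gamma^{1/2}Ha\|^2.\tag{23}$$

#### A.2.2. The mean of Q

Rotate $\mathbb R^k$ so that $S=\operatorname{diag}(s_1,\dots,s_k)$. Changing the sign of the $i$th column of $Y$, and reflecting $\mathbb R^p$ along the $i$th column of $M$, preserves the law of $Y$. Thus $\mathbb EQ$ and $\mathbb EQ^2$ are diagonal.

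With $F=1$, Equation (18) gives $\mathbb EN=I-\nu\mathbb EQ$. Put $\beta'=1/\mathbb E\rho\in[1/K,1]$. Equations (19) and (22) give $\mathbb EN_{ii}=\beta's_i\mathbb EQ_{ii}+O(\epsilon)$. Hence

$$\mathbb EQ_{ii}=\frac{1+O(\epsilon)}{\nu+\beta's_i}.$$

Since $\beta'(1+\operatorname{tr}\mathbb EQ)=1$, the number $\beta'$ satisfies (6) up to $O(\epsilon)$. The left side of (6) has derivative at least one, so $\beta'-\beta=O(\epsilon)$. We conclude that

$$\mathbb EQ_{ii}=\Psi_{ii}(1+O(\epsilon)),\qquad \|\mathbb EN-B\|\le K\epsilon,\qquad \|\beta\rho-1\|_{L^4}\le K\epsilon.\tag{24}$$

#### A.2.3. The mean of Q²

In (18) and (19), take $y=e_j$ and $F=Q_{ji}$, and sum over $j$. The results are

$$\mathbb E(NQ)=\mathbb E\{\rho Q-(\nu-1)Q^2\},\qquad S\,\mathbb EQ^2=\mathbb E\{\rho NQ+2NQ^2+(\operatorname{tr}Q^2)N\}.$$

Write $q_i=\mathbb E(Q^2)_{ii}=O(\epsilon\Psi_{ii})$ and $q=\sum q_i=O(\epsilon)$. By (22) and (24),

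$$\mathbb E(NQ)_{ii}=\Psi_{ii}/\beta-\nu q_i+O(\epsilon^2),\qquad s_iq_i=\mathbb E(NQ)_{ii}/\beta+qB_{ii}+O(\epsilon^2).$$

Eliminating $\mathbb E(NQ)_{ii}$ gives

$$q_i=\Psi_{ii}^2/\beta+\beta qB_{ii}\Psi_{ii}+O(\epsilon^2\Psi_{ii}).$$

By (6), $1-\beta\operatorname{tr}(B\Psi)=\beta(1+\chi)$. Summing over $i$ therefore gives $\nu\beta^2q=\chi/(1+\chi)+O(\epsilon)$. Substituting back,

$$(\nu+1)\beta\,\mathbb EQ^2[a,a]=\Psi[a,a]-\frac{(B\Psi)[a,a]}{1+\chi}+O(\epsilon\mu).\tag{25}$$

#### A.2.4. Variance and bias

Take $F=N[\theta,a]-\mathbb EN[\theta,a]$ and $y=a$. Subtract (18) with $x=B\theta$ from (19) with $x=\beta H\theta$. Since $\beta HS=\nu B$ and $B+H=I$, Equation (17) gives

$$\begin{aligned}
\operatorname{Var}N[\theta,a]+\mathbb E(e_\theta F)={}&\mathbb E\{Q[a,a]N[\theta,B\theta]\}+\beta\,\mathbb E\{(M^TPM)[H\theta,\theta]\,Q^2[a,a]\}\\
&-\beta\,\mathbb E\{N[H\theta,a]\,(NQ)[\theta,a]\},
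\end{aligned}\tag{26}$$

where $e_\theta=(\beta\rho-1)N[H\theta,a]+\beta(NQ)[H\theta,a]$.

Apply (20) to the second term on the right. By (22), replacing the first two expectations by products of expectations then costs $O(\epsilon\mu\|\theta\|^2)$. By (24) and (25), their sum over $\theta$ is

$$\Psi[a,a]\operatorname{tr}(\Gamma B)-\frac{\operatorname{tr}(\Gamma HB)}{1+\chi}(B\Psi)[a,a]+O(h\epsilon\mu).\tag{27}$$

For the other terms, use $\|H\|\le Kp\epsilon$ and $\|HM^T\|\le Kp\sqrt\epsilon$, together with

$$\|HNa\|\le Kp\sqrt{\kappa\epsilon\mu},\qquad \|NQa\|\le2\kappa^2\sqrt{\epsilon\mu}.$$

The last term of (26) sums to $-\beta\mathbb E\{(HNa)^T\Gamma NQa\}=O(p\gamma\epsilon\mu)$. Put $t=p\gamma^{1/2}\epsilon^{3/2}$. The same bounds and (24) give $\sum\mathbb Ee_\theta^2\le Kt^2\mu$, while (22) gives $\sum\operatorname{Var}N[\theta,a]\le Kh\mu$. By Cauchy–Schwarz, the terms $\mathbb E(e_\theta F)$ sum to $O(t\sqrt h\,\mu)$.

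By (21),

$$\mathrm{MSEP(CLS)}=\mathbb EQ[a,a]+\|\nu\Gamma^{1/2}(\mathbb EQ)a\|^2+\sum_\theta\operatorname{Var}N[\theta,a].$$

The first term is $\Psi[a,a]+O(\epsilon\mu)$. For the second, (24) gives

$$\|\Gamma^{1/2}(\nu\mathbb EQ-H)a\|\le K\sqrt\gamma\,\epsilon\|Ha\|\le Kt\sqrt\mu.$$

Using (23) and (27), the total relative error is at most

$$K\{(1+h)\epsilon+p\gamma\epsilon+(1+\sqrt h)t+t^2\}.$$

Both $t$ and $t^2$ are at most $\epsilon(1+p\gamma)$. This proves (8). ∎

#### A.2.5. Proof of Corollary 1

From $S^{-1}a=\sigma^2(nC)^{-1/2}De_1$ we obtain

$$S^{-1}[a,a]=\sigma^2D_{11},\qquad \frac{S^{-2}[a,a]}{S^{-1}[a,a]}=\frac{c_3\sigma^2}n,\qquad \frac{\|\Gamma^{1/2}S^{-1}a\|^2}{S^{-1}[a,a]}=\frac{c_2\sigma^2}{n^2}.\tag{28}$$

Put $\tau=\sigma^2p/n$. Then $S$ is $p/\tau$ times a fixed matrix, $\beta=1-O(\tau/p)$ and $h=c_1/n$. In operator norm,

$$S\Psi=I-pS^{-1}+o(\tau),\qquad H=pS^{-1}+o(\tau),\qquad B=I+O(\tau).$$

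Insert these into (7). The right side of (8) is $O(\tau/p+\tau/n)$. Since $\tau/p=o(\tau)$ and $\tau/n=o(\sigma^2p^2/n^2)$, Equation (10) follows. ∎

### A.3. Proofs of Theorem 3 and Corollary 2

Let $\mathcal L$ be the sum of the column spaces of the matrices $\Pi_bY$, with projection $\Pi_{\mathcal L}$. Put $J'=M^T\Pi_{\mathcal L}M$. Minimizing the quadratic (4) gives

$$L^*:=\min_{w\in\mathcal L}L(w)=(\Gamma^{-1}+J')^{-1}[a,a].$$

Let $\hat M_0$ denote $\tilde V(nC)^{1/2}/\sigma$ computed with $\hat\sigma=\sigma$.

#### A.3.1. A lemma

**Lemma 1**

*There is a 2-Lipschitz function $\zeta\ge0$ of $G$, with $\mathbb E\zeta^2\le36mk$, such that for all $x$*

$$\|\hat M_0-\Pi_{\mathcal L}M\|\le21\zeta,\tag{29}$$

$$|(J'-J)[x,x]|\le4\zeta\|x\|\|J^{1/2}x\|+K\zeta^2\|x\|^2.\tag{30}$$

*Moreover,*

$$J\preceq\mathbb EJ'\preceq J+KmkI.\tag{31}$$

*Proof.* First work within one band. Write $p,M,G,Y,S$ for the quantities of that band, and let $A=S+pI$. Let $\Pi_M$ and $\Pi_Y$ project onto the column spaces of $M$ and $Y$, and set

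$$\zeta=\|\Pi_MG\|+\sup_{\|x\|=1}\big|\|Gx\|-\sqrt p\big|.$$

Each summand is 1-Lipschitz. Each has $L^2$ norm at most $3\sqrt k$, by the singular value bounds and the Poincaré inequality. With $F=G^TG-pI$,

$$\|F\|\le2\sqrt p\,\zeta+\zeta^2,\qquad \|G^TMx\|\le\zeta\|Mx\|.$$

Given $x$, define $x_1=pA^{-1}x$, $x_2=SA^{-1}x$ and $v=Gx_2-Mx_1$. Then

$$\|x_2\|\le\|x\|,\qquad \|Mx_1\|\le\sqrt p\|x\|,\qquad \sqrt p\|x_2\|\le\|J^{1/2}x\|.$$

Since $Mx=Yx_2-v$, we have $\|\Pi_YMx\|^2=\|Mx\|^2-\|v\|^2+\|\Pi_Yv\|^2$. Also $p\|x_2\|^2+\|Mx_1\|^2=(S-J)[x,x]$. Expanding $\|v\|^2$ gives

$$(J'-J)[x,x]=\{2(M^TG)[x_1,x_2]-F[x_2,x_2]\}+\|\Pi_Yv\|^2.\tag{32}$$

The expression in braces has mean zero, and absolute value at most $4\zeta\|x\|\|J^{1/2}x\|+\zeta^2\|x\|^2$. It thus suffices to prove (29) and $\|\Pi_Yv\|\le21\zeta\|x\|$.

Suppose that $\zeta>\sqrt p/10$. Then $\|v\|\le(2\sqrt p+\zeta)\|x\|\le21\zeta\|x\|$. Shrinkage moves each singular value by at most $\sqrt p$, so $\|\hat M_0-\Pi_YM\|\le\sqrt p+\|G\|\le21\zeta$.

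Suppose instead that $\zeta\le\sqrt p/10$. From $Y^TY-A=M^TG+G^TM+F$ we get

$$Y^TY\succeq(1-5\zeta/\sqrt p)A\succeq A/2.\tag{33}$$

Thus $Z=Y(Y^TY)^{-1}$ exists and $\|ZA^{1/2}\|\le\sqrt2$. Since $Sx_1=px_2$,

$$\Pi_Yv=Z(M^TGx_2+Fx_2-G^TMx_1),$$

which has norm at most $5\sqrt2\,\zeta\|x\|$. Similarly, $Y-pZ-\Pi_YM=Z(M^TG+F)$ has norm at most $4\sqrt2\,\zeta$. The matrix $\hat M_0$ differs from $Y-pZ$ only at singular values $y<\sqrt p$ of $Y$. By (33), the difference there is $(p-y^2)/y\le5\sqrt2\,\zeta$. This proves both bounds.

For several bands, take $\zeta=(\sum_b\zeta_b^2)^{1/2}$ and use orthogonality and Cauchy–Schwarz. ∎

#### A.3.2. The lower bound

Condition on $Y$. Let $O$ equal $-I$ on the orthogonal complement of $\mathcal L$ within $\bigoplus E_b$, and $I$ on all directions orthogonal to that complement. It preserves each band and fixes $Y$.

The training residuals are independent of $Y$, and their law is invariant under orthogonal transformations of the spectra. For an $\mathcal E$-method, $w$ and $Ow$ therefore have the same conditional law. Their average lies in $\mathcal L$, so convexity gives $\mathbb E\{L(w)\mid Y\}\ge L^*$.

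By convexity of matrix inversion, (31) and $I\preceq\gamma\Gamma^{-1}$,

$$\mathbb EL^*\ge(\Gamma^{-1}+J+KmkI)^{-1}[a,a]\ge R_{\mathcal E}/(1+Kmk\gamma).$$

This proves (13).

#### A.3.3. The upper bound

Put $z=\sqrt\gamma\,\zeta$. Concentration and $mk\gamma\le1$ give $\mathbb Ez^j\le Kmk\gamma$ for $2\le j\le6$. Let

$$\Theta=(\Gamma^{-1}+J)^{-1/2}(J'-J)(\Gamma^{-1}+J)^{-1/2}.$$

Equation (30) implies both $\|\Theta\|\le K(z+z^2)$ and $J\preceq2J'+K\zeta^2I$. The latter gives $\|(I+\Theta)^{-1}\|\le K(1+z^2)$. Now

$$(I+\Theta)^{-1}=I-\Theta+\Theta(I+\Theta)^{-1}\Theta,$$

and $\mathbb E\Theta\succeq0$ by (31). Consequently,

$$L^*\le K(1+z^2)R_{\mathcal E},\qquad \mathbb EL^*\le(1+Kmk\gamma)R_{\mathcal E}.\tag{34}$$

It remains to compare corrected CLS with $L^*$. Define

$$X=\Pi_{\mathcal L}M\Gamma^{1/2},\quad \hat X=\sigma^{-1}\tilde V(nC)^{1/2}\Gamma^{1/2},\quad \Delta=\hat X-X,\quad \eta=\|\Delta\|,\quad a_0=\Gamma^{1/2}a.$$

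The function $\lambda\mapsto(y-\lambda^2/y)_+$ is 2-Lipschitz. Replacing $\sigma$ by $\hat\sigma$ in the shrinkage therefore changes $\hat M_0$ by at most $2\sqrt p\,|\hat\sigma/\sigma-1|$. By (29), $\eta\le21z+2\omega$.

Next define $\Omega$ by

$$I+\Omega=(\hat\sigma/\sigma)^2\,\Gamma^{1/2}(nC)^{1/2}\hat\Sigma^{-1}(nC)^{1/2}\Gamma^{1/2}.$$

This symmetric matrix has the eigenvalues of $(\hat\sigma/\sigma)^2\Sigma\hat\Sigma^{-1}$, so $\|\Omega\|\le\omega$. In standardized form, (12) is

$$\hat w=\hat Xc\in\mathcal L,\qquad c=(I+\Omega+\hat X^T\hat X)^{-1}a_0.$$

It minimizes

$$\hat L(w)=\|w\|^2+\|(I+\Omega)^{-1/2}(a_0-\hat X^Tw)\|^2.$$

On $\mathcal L$ we have $L(w)=\|w\|^2+\|a_0-X^Tw\|^2$, so the triangle inequality gives $\hat L\le2(1+\eta)^2L$ there. Since $a_0-\hat X^T\hat w=(I+\Omega)c$,

$$\|c\|^2+\|\hat w\|^2\le2\hat L(\hat w)\le4(1+\eta)^2L^*.$$

Half the gradient of $L$ along $\mathcal L$ at $\hat w$ is

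$$g=\Delta c-X(\Omega c+\Delta^T\hat w).$$

The block matrix $(I+XX^T)^{-1/2}(I,\,-X)$ has norm one. Hence

$$\begin{aligned}
L(\hat w)-L^*&=(I+XX^T)^{-1}[g,g]\\
&\le\|\Delta c\|^2+\|\Omega c+\Delta^T\hat w\|^2\le4(\eta+\omega)^2(1+\eta)^2L^*.
\end{aligned}$$

By (34), this is at most $K(z+\omega)^2(1+z)^4R_{\mathcal E}$. Taking expectations and using (34) again proves (14). ∎

#### A.3.4. Proof of Corollary 2

For the full spectrum scheme, $J^{-1}=S^{-1}+pS^{-2}$. By (28),

$$J^{-1}[a,a]=\sigma^2D_{11}(1+c_3\sigma^2p/n).$$

Furthermore,

$$\frac{J^{-1}[a,a]}{1+\|\Gamma^{-1}\|\|J^{-1}\|}\le R_{\mathcal E}\le J^{-1}[a,a].$$

Under the assumptions of the converse, $\|\Gamma^{-1}\|\|J^{-1}\|=O(\sigma^2)$. Both statements now follow from Theorem 3. ∎

### A.4. Proof of Theorem 4

Fix $M_0$ with orthonormal columns. Draw $M=\lambda M_0+\sqrt\lambda\,G'$, where $G'$ is an independent standard Gaussian matrix. Given the training set, the entries of $M$ are independent, with mean matrix $\bar M$ and variance $v=\lambda/(1+\lambda)$. The posterior expected loss of any $w$ is

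$$(1+vh)\|w\|^2+\|\Gamma^{1/2}(a-\bar M^Tw)\|^2\ge\left(\Gamma^{-1}+\frac{\bar M^T\bar M}{1+vh}\right)^{-1}[a,a].$$

We have $\mathbb E\bar M^T\bar M\preceq(\lambda^2+\lambda p)I$. By Jensen's inequality, the prior average of MSEP is therefore at least $(1+h+o(1))\|a\|^2/\lambda^2$ as $\lambda\to\infty$.

When $\|G'\|\le\lambda^{1/4}$, we have $J\succeq S-pI\succeq(1-o(1))\lambda^2I$. The complementary event has probability $o(\lambda^{-2})$, and always $R_{\mathcal E}\le\Gamma[a,a]$. The prior average of $R_{\mathcal E}$ is thus at most $(1+o(1))\|a\|^2/\lambda^2$. The supremum of the ratio is at least the ratio of these averages. ∎

### A.5. Proof of Theorem 5

Use the notation of Section A.3 for each scheme. Here $\Omega=0$, $\hat R_{\mathcal E}=\hat L(\hat w)$ and $\eta_{\mathcal E}\le21\sqrt\gamma\,\zeta_{\mathcal E}$. On $\mathcal L$, each of $L$ and $\hat L$ is at most $(1+\eta_{\mathcal E})^2$ times the other.

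By concentration and a union bound, with probability at least $1-e^{-t}$ all schemes satisfy

$$\zeta_{\mathcal E}\le6\sqrt{m_{\mathcal E}k}+\sqrt{8(\ell_{\mathcal E}+t)}\le7\sqrt{m_{\mathcal E}k+\ell_{\mathcal E}}+\sqrt{8t}.$$

Thus $\varphi=\max_{\mathcal E}(\eta_{\mathcal E}-150\delta_{\mathcal E})_+$ satisfies $\Pr(\varphi>21\sqrt{8\gamma t})\le e^{-t}$.

Let $\hat{\mathcal E}$ be the selected scheme. For any $\mathcal E\in\mathcal F$,

$$\begin{aligned}
L(\hat w_{\hat{\mathcal E}})&\le(1+\varphi)^2(1+150\delta_{\hat{\mathcal E}})^2\hat R_{\hat{\mathcal E}}\\
&\le(1+\varphi)^2(1+150\delta_{\mathcal E})^2\hat R_{\mathcal E}\le(1+\varphi)^4(1+150\delta_{\mathcal E})^4L^*_{\mathcal E}.
\end{aligned}$$

If $\delta_{\mathcal E}\le1$, then $\gamma\le1$ and $\|(1+\varphi)^4-1\|_{L^2}\le K\sqrt\gamma\le K\delta_{\mathcal E}$. By (34), $\|L^*_{\mathcal E}\|_{L^2}\le KR_{\mathcal E}$ and $\mathbb EL^*_{\mathcal E}\le(1+K\delta_{\mathcal E}^2)R_{\mathcal E}$. Cauchy–Schwarz now gives (15). ∎
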